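\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bc}{\mathbf c}
\newcommand{\bk}{\mathbf k}
\newcommand{\data}{\mathcal X}
\newcommand{\prob}{\mathbb P}
\newcommand{\err}{\overline{\mathrm{err}}}
\newcommand{\nspl}{n_{\mathrm{spl}}}
\newcommand{\stir}[2]{\genfrac{\lbrace}{\rbrace}{0pt}{}{#1}{#2}}

\title{A Short Proof that Long-Tailed Learning Requires Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Laurent, von Brecht and Bresson for nearest neighbor classification of long-tailed data with fixed features. The original argument identifies an optimal kernel for an auxiliary problem and then estimates its permuted moment. We show that neither step is needed. The bound follows, with the same constants, from two applications of the fact that a given one of $m$ i.i.d.\ scores is the strict maximum with probability at most $1/m$, together with a direct count.
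\end{abstract}

\section{Introduction}

A learner that has seen a rare kind of input only once must already know which differences between inputs are irrelevant. Laurent, von Brecht and Bresson \cite{LBB} made this intuition quantitative in a model where sentences are generated from hidden sequences of concepts. Their main theorem \cite[Theorem 3]{LBB} is a non-asymptotic lower bound on the error of the nearest neighbor rule, valid for every feature map chosen before the task.

Their proof expresses the success rate of a kernel in an auxiliary model through the ranks of its values, and maximizes this expression by rearrangement and perturbation. The maximum is a quantity called the permuted moment. They then develop inequalities for this quantity and apply them to the level sets of the optimal kernel.

We work with the given kernel throughout and optimize nothing. Unless it is lucky, the classifier must prefer one training sentence, the \emph{partner} of the test sentence, to $2R-1$ independent uniform sentences, where $R$ is the number of categories. If the partner were also independent and uniform, it would win with probability at most $1/(2R)$. Now consider any set of test--partner pairs on which the true distribution is at most $M$ times the uniform one. That set contributes at most $M/(2R)$ to the probability that the partner wins. The theorem is this observation for one particular set of pairs.

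Sections \ref{sec:model} and \ref{sec:statement} give the model and the theorem. Section \ref{sec:multiple} states the extension to several rare examples per category, and Section \ref{sec:proof} proves both results in full. The only outside result we use is Cayley's formula for the number of trees. The appendix, which is not part of the proof, shows that the standing assumption on the size of the training set cannot be removed.

{\bf Related work.}
The only earlier proof that we know is the one in \cite{LBB}. We keep its distinction between meaningful and lucky successes, its choice of $2R-1$ competing sentences, and its union bound for several rare examples. The counts in our Lemma \ref{lem:count} are also from \cite[Appendix C]{LBB}. They are built into the statement of the theorem, and we rederive them. The simplification is Lemma \ref{lem:main}, which takes over the role of Lemmas 1--11, Lemma 17 and Theorem 4 of that paper. The longer route does give something that ours does not, namely the exact optimum in the auxiliary model, but the main theorem does not need it.

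Comparing a decoding problem with one in which the observation is independent of the message is a classical idea in information theory. Inequality \eqref{eq:change} below is a form of the argument of Verd\'u and Han \cite[Theorem 4]{VH}. See also the meta-converse of Polyanskiy, Poor and Verd\'u \cite{PPV}, and \cite{VTGM} for the relation between the two. In this language the competing sentences form a random codebook, and the rank formula of \cite{LBB} parallels exact formulas for the random coding error such as \cite[Theorem 3]{EF}. Our contribution is to notice that the classical comparison already gives the full bound of \cite{LBB}.

\section{The Data Model}\label{sec:model}

Suppose that the words \emph{red, blue, cat, dog} are grouped into the concepts \emph{color} and \emph{animal}. The sequence of concepts [color, animal] can produce the training sentence [red, cat] and the test sentence [blue, dog]. A learner who does not know the grouping has little reason to match them.

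In general, fix positive integers $L,n_w,n_c,R,\nspl$ such that $s_c=n_w/n_c$ is an integer. Sentences are elements of $\data=\{1,\dots,n_w\}^L$, and sequences of concepts are elements of $\mathcal Z=\{1,\dots,n_c\}^L$. Put $N=|\data|=n_w^L$. Let $\Phi$ be the set of maps $\varphi:\{1,\dots,n_w\}\to\{1,\dots,n_c\}$ that send exactly $s_c$ words to each concept, so that $|\Phi|=n_w!/(s_c!)^{n_c}$. We apply $\varphi$ to sentences word by word. To \emph{draw from} $\bc\in\mathcal Z$ means to pick uniformly one of the $s_c^L$ sentences $\bu$ with $\varphi(\bu)=\bc$. The data are sampled as follows.

\begin{enumerate}
\item[(i)] Pick a task $(\varphi;\bc_1,\dots,\bc_R;\bc'_1,\dots,\bc'_R)$ uniformly from $\mathfrak T=\Phi\times\mathcal Z^{2R}$.
\item[(ii)] For each category $r=1,\dots,R$, draw one \emph{unfamiliar} training sentence $\bx_{r,1}$ from $\bc'_r$, and draw \emph{familiar} training sentences $\bx_{r,2},\dots,\bx_{r,\nspl}$ from $\bc_r$.
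\item[(iii)] Draw the test sentence $\bx$ from $\bc'_1$.
\end{enumerate}

Given the task, all draws are independent. We assume that each category has a familiar sentence, that is, $\nspl\ge2$. This assumption is stated in \cite[Theorem 1]{LBB} and is used in the proof of \cite[Theorem 3]{LBB}.

\section{Statement and Discussion of the Main Result}\label{sec:statement}

A feature map $\psi$ from $\data$ to a real Hilbert space $\mathcal F$ defines the score $K(\bu,\bv)=\langle\psi(\bu),\psi(\bv)\rangle_{\mathcal F}$. The nearest neighbor rule succeeds on the event
\[
E=\Big\{\max_s K(\bx,\bx_{1,s})>\max_s K(\bx,\bx_{r,s})\ \text{ for all } r\ge2\Big\},
\]
so a tie with another category is a failure. Following the formal definition in \cite[Appendix B]{LBB}, the error is
\[
\err(\mathcal F,\psi,\mathfrak T)=1-\prob[E].
\]

{\bf Interpretation:} The probability includes the choice of the task, while $\psi$ stays fixed. A lower bound on $\err$ therefore measures the cost of not adapting the features. For example, with $L=9$, $n_w=150$, $n_c=5$, $R=1000$ and $\ell=7$, the bound below is evaluated numerically in \cite{LBB} and exceeds $98.4\%$.

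{\bf Main Theorem:} Let $\mathbb N=\{0,1,2,\dots\}$. For $\bk\in\mathbb N^{L+1}$ and $0\le\ell\le L$, put $\gamma(\bk)=\sum_i(i-1)k_i$ and
\begin{align*}
\mathcal S_\ell&=\Big\{\bk\in\mathbb N^{L+1}:\ \sum_i ik_i=n_w,\ \ \ell\le\gamma(\bk)\le L\Big\},\\
\mathcal A_\bk&=\Big\{A\in\mathbb N^{(L+1)\times n_c}:\ \sum_jA_{ij}=k_i\text{ for all }i,\ \ \sum_i iA_{ij}=s_c\text{ for all }j\Big\}.
\end{align*}
Write $\stir{j}{m}$ for the number of partitions of a $j$-element set into $m$ nonempty blocks, with $\stir00=1$. For $\bk\in\mathcal S_0$ define
\begin{align*}
\mathfrak f(\bk)&=\frac{n_c^L\,(s_c!)^{n_c}}{n_w!}\sum_{A\in\mathcal A_\bk}\ \prod_{i=1}^{L+1}\frac{k_i!}{A_{i,1}!\cdots A_{i,n_c}!},\\
\mathfrak g(\bk)&=\frac1{n_w^{2L}}
\left(\frac{n_w!}{k_1!\cdots k_{L+1}!}\prod_{i=2}^{L+1}\Big(\frac{i^{i-2}}{i!}\Big)^{k_i}\right)
\left(\gamma(\bk)!\sum_{j=\gamma(\bk)}^L\binom Lj\stir{j}{\gamma(\bk)}2^jn_w^{L-j}\right).
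\end{align*}
If $\mathcal S_\ell$ is empty, a maximum over it is read as $0$.

\begin{theorem}[{\cite[Theorem 3]{LBB}}]\label{thm:main}
For every $\mathcal F$, every $\psi:\data\to\mathcal F$ and every $0\le\ell\le L$,
\begin{equation}\label{eq:main}
\err(\mathcal F,\psi,\mathfrak T)\ \ge\ \sum_{\bk\in\mathcal S_\ell}\mathfrak f(\bk)\mathfrak g(\bk)-\frac1R\Big(1+\frac12\max_{\bk\in\mathcal S_\ell}\mathfrak f(\bk)\Big).
\end{equation}
\end{theorem}

In the proof, $\mathfrak g$ is a probability under the uniform distribution on pairs of sentences, and $\mathfrak f$ is the likelihood ratio of the true distribution to the uniform one. The score $K$ may be any real function on $\data^2$; it need not be symmetric or positive semidefinite.

\section{Several Unfamiliar Sentences per Category}\label{sec:multiple}

Let $1\le n^*<\nspl$, and change step (ii) so that $\bx_{r,1},\dots,\bx_{r,n^*}$ are drawn from $\bc'_r$ and the remaining sentences of category $r$ are drawn from $\bc_r$. The same proof covers this model.

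\begin{theorem}[{\cite[Theorem 7]{LBB}}]\label{thm:multiple}
In this model, for every $\mathcal F$, every $\psi:\data\to\mathcal F$ and every $0\le\ell\le L$,
\[
1-\err(\mathcal F,\psi,\mathfrak T)\ \le\ n^*\Big(1-\sum_{\bk\in\mathcal S_\ell}\mathfrak f(\bk)\mathfrak g(\bk)+\frac1{2R}\max_{\bk\in\mathcal S_\ell}\mathfrak f(\bk)\Big)+\frac1R.
\]
\end{theorem}

\section{Proof --- Symmetry and Change of Measure}\label{sec:proof}

If $W_1,\dots,W_m$ are i.i.d.\ real random variables, then
\begin{equation}\label{eq:sym}
\prob[\,W_1>W_j\text{ for all }j\ge2\,]\le 1/m,
\end{equation}
because the $m$ events ``$W_i$ is the strict maximum'' are disjoint and equally likely.

We first take $n^*=1$. Call $\by=\bx_{1,1}$ the partner of the test sentence $\bx$, and let $p(\bu,\bv)=\prob[\bx=\bu,\ \by=\bv]$.

\begin{lemma}\label{lem:main}
Let $G\subset\data^2$ and $M\ge0$ be such that $p\le M/N^2$ on $G$. Then
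\[
\err(\mathcal F,\psi,\mathfrak T)\ \ge\ p(G)-\frac M{2R}-\frac1R .
\]
\end{lemma}

\begin{proof}
Let $\bz_1,\dots,\bz_{2R-1}$ be the sentences $\bx_{r,1}$ ($r\ge2$) and $\bx_{r,\nspl}$ ($r\ge1$). Let $b_r$ be the largest score $K(\bx,\cdot)$ of a familiar sentence in category $r$. Define
\[
W=\{K(\bx,\by)>K(\bx,\bz_j)\text{ for all }j\},\qquad
B=\{b_1>b_r\text{ for all }r\ge2\}.
\]
Then $E\subset W\cup B$. Indeed, suppose $E$ holds. If a familiar sentence attains the top score in category 1, then $B$ holds. Otherwise $\by$ beats every other training sentence, and $W$ holds. Given $\varphi$ and $\bx$, the variables $b_1,\dots,b_R$ are i.i.d., so \eqref{eq:sym} gives $\prob[B]\le1/R$.

Given $\varphi$, a sentence drawn from a uniform sequence of concepts is uniform on $\data$, since all sequences have equally many preimages. Each $\bz_j$ comes from its own independently sampled sequence, while $\bx$ and $\by$ come from the remaining one, $\bc'_1$. Hence, given $(\varphi,\bx,\by)$, the $\bz_j$ are i.i.d.\ uniform. In particular they are independent of $(\bx,\by)$. Set
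\[
a(\bu,\bv)=\prob[\,K(\bu,\bv)>K(\bu,\bz_j)\text{ for all }j\,].
\]
For fixed $\bu$, the average of $a(\bu,\bv)$ over $\bv\in\data$ is the probability that the first of $2R$ i.i.d.\ scores is the strict maximum. By \eqref{eq:sym} it is at most $1/(2R)$. Therefore
\begin{equation}\label{eq:change}
1-\prob[W]\ =\ \sum_{\data^2}p\,(1-a)\ \ge\ \sum_Gp\,(1-a)\ \ge\ p(G)-\frac M{N^2}\sum_{\data^2}a\ \ge\ p(G)-\frac M{2R}.
\end{equation}
The lemma follows from $\err\ge1-\prob[W]-\prob[B]$.
\end{proof}

It remains to choose $G$. The \emph{graph} of a pair $(\bu,\bv)$ is the simple graph on the $n_w$ words whose edges are the sets $\{u_t,v_t\}$ with $u_t\ne v_t$. For $\bk\in\mathcal S_0$, let $G_\bk$ be the set of pairs whose graph is a forest with exactly $k_i$ components of $i$ vertices, for each $i$. These sets are disjoint.

\begin{lemma}\label{lem:count}
We have $|G_\bk|=N^2\mathfrak g(\bk)$, and $p=\mathfrak f(\bk)/N^2$ on $G_\bk$.
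\end{lemma}

\begin{proof}
The words can be split into unordered blocks, $k_i$ of them of size $i$, in $n_w!/\prod_i\big(k_i!\,(i!)^{k_i}\big)$ ways. By Cayley's formula \cite{Cayley}, there are $i^{i-2}$ trees on $i\ge2$ labeled vertices. So the first bracket in $\mathfrak g$ counts the forests in question. Each has $m=\gamma(\bk)$ edges. A pair with a given such graph is specified uniquely by four choices: the $j$ positions where its sentences differ, a surjection from those positions onto the edges, the order of the two words at each of those positions, and the common word at each other position. This gives $\binom Lj\cdot m!\stir jm\cdot2^j\cdot n_w^{L-j}$ pairs, and the sum over $j$ is the second bracket in $\mathfrak g$.

Given $\varphi$, the probability that $(\bx,\by)=(\bu,\bv)$ is $n_c^{-L}s_c^{-2L}=n_c^L/N^2$ if $\varphi(\bu)=\varphi(\bv)$, and is zero otherwise. Thus
\begin{equation}\label{eq:p}
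N^2p(\bu,\bv)=\frac{n_c^L}{|\Phi|}\,\big|\{\varphi\in\Phi:\varphi(\bu)=\varphi(\bv)\}\big| .
\end{equation}
The condition $\varphi(\bu)=\varphi(\bv)$ says that $\varphi$ is constant on each component of the graph. For $(\bu,\bv)\in G_\bk$, sort the assignments of components to concepts by the numbers $A_{ij}$ of components of size $i$ sent to concept $j$. An assignment defines an element of $\Phi$ exactly when $A\in\mathcal A_\bk$, and each such $A$ comes from $\prod_i k_i!/(A_{i,1}!\cdots A_{i,n_c}!)$ assignments. So \eqref{eq:p} equals $\mathfrak f(\bk)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $G=\bigcup_{\bk\in\mathcal S_\ell}G_\bk$ and $M=\max_{\bk\in\mathcal S_\ell}\mathfrak f(\bk)$. Lemma \ref{lem:count} gives $p\le M/N^2$ on $G$ and $p(G)=\sum_{\bk\in\mathcal S_\ell}\mathfrak f(\bk)\mathfrak g(\bk)$. Lemma \ref{lem:main} then gives \eqref{eq:main}.
\end{proof}

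\begin{proof}[Proof of Theorem \ref{thm:multiple}]
Define $G$, $M$, $\bz_j$ and $B$ as before. For $1\le s\le n^*$, let $W^{(s)}$ be the event $W$ with $\bx_{1,s}$ in place of $\by$. On $E\setminus B$, the top score is attained only by unfamiliar sentences of category 1, so some $W^{(s)}$ holds. Each $(\bx,\bx_{1,s},\bz_1,\dots,\bz_{2R-1})$ has the same distribution as $(\bx,\by,\bz_1,\dots,\bz_{2R-1})$ had above, and $\prob[B]\le1/R$ as before. By \eqref{eq:change},
\[
\prob[E]\le n^*\Big(1-p(G)+\frac M{2R}\Big)+\frac1R.\qedhere
\]
\end{proof}

\appendix
\section{The Need for a Familiar Sentence}

We show that \eqref{eq:main} can fail when $\nspl=1$, so that no proof can dispense with the assumption $\nspl\ge2$. Lemma \ref{lem:count} and formula \eqref{eq:p} do not depend on $\nspl$. Take $L=2$, $\ell=1$, $n_c=3$ and $n_w=R=n$, where $n$ is a large multiple of $3$. Two distinct words share a concept with probability $q=(s_c-1)/(n-1)$. Note that $q\le1/3$ and $q\to1/3$ as $n\to\infty$.

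Every simple graph with at most two edges is a forest, so $\sum_{\mathcal S_1}\mathfrak f\mathfrak g=\prob[\bx\ne\by]=1-9/n^2$. By \eqref{eq:p}, $\max_{\mathcal S_1}\mathfrak f\le9q\le3$. Hence \eqref{eq:main} would imply $n\,\prob[E]\le 5/2+9/n$.

Now let $\psi(\bu)=(\mathbf e_{u_1},\mathbf e_{u_2},h(\bu))$, where $\mathbf e_w$ is the $w$-th standard basis vector of $\mathbb R^n$ and $h:\data\to(0,1)$ is injective. Then $K(\bu,\bv)$ is the number of positions where $\bu$ and $\bv$ agree, plus $h(\bu)h(\bv)$. For fixed $\bu$, the $n^2$ scores are distinct, and the $2n-1$ highest belong to the sentences $\bv$ that agree with $\bu$ in some position. Each of these has $p(\bu,\bv)\ge9q/n^4$ by \eqref{eq:p}. The $n-1$ other training sentences are i.i.d.\ uniform and independent of $(\bx,\by)$, so the $j$-th highest sentence beats them all with probability $(1-j/n^2)^{n-1}$. Summing over $\bu$ and $j$ gives
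\[
n\,\prob[E]\ \ge\ \frac{9q}{n}\sum_{j=1}^{2n-1}\Big(1-\frac j{n^2}\Big)^{n-1}\ \longrightarrow\ 3\int_0^2e^{-t}\,dt=3(1-e^{-2})>\frac52 .
\]
Thus \eqref{eq:main} fails for large $n$.

\end{document}
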